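# A DIRECT PROOF OF OPTIMALITY CONDITIONS FOR THE SWEEPING PROCESS WITH A CONTROLLED HALF-SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the coderivative optimality conditions of Colombo, Henrion, Hoang, and Mordukhovich for the sweeping process driven by a controlled half-space. The controls are Lipschitz, the speed is at most one, and the costs are Lipschitz near the reference trajectory. The proof minimizes a smoothed cost over an explicit compact family of exact solutions. It applies to weak local minimizers and does not need relaxation stability. If bounds on the Lipschitz constants of the controls are imposed as constraints, the conditions hold whenever the optimal controls stay strictly below these bounds. An example shows that they can fail when a bound is attained.

**Keywords.** sweeping process, optimal control, necessary conditions, feasible variations, coderivatives.

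**AMS (MOS) subject classification:** 49J52, 49J53, 49K21

# 1 Introduction and Problem Formulation

Moreau's sweeping process [13] describes a point pushed along by a moving convex set. Colombo, Henrion, Hoang, and Mordukhovich [5] proposed to treat the moving set as a control. Their main result [5, Theorem 7.3] gives necessary optimality conditions when this set is a half-space $C(u,b):=\{x\in\mathbb R^n\mid\langle u,x\rangle\le b\}$. The dynamics is then

$$\dot x(t)\in-N\big(x(t);C(u(t),b(t))\big),\quad \|u(t)\|=1\quad\text{a.e. } t\in[0,T],\qquad x(0)=x_0, \tag{1.1}$$

with Lipschitz controls $u$ and $b$. The purpose of this paper is to obtain those conditions by an elementary argument.

As in [5, Sections 6 and 7], the speed is normalized to be at most one. With $\mathbb B$ denoting the closed unit ball, the velocity mapping is $F_1(x,u,b):=-N(x;C(u,b))\cap\mathbb B$. Thus $z\in F_1(x,u,b)$ means that

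$$\|z\|\le1,\quad \langle u,x\rangle\le b,\quad z=-\alpha u\ \text{ for some }\alpha\ge0\text{ with }\alpha\big(b-\langle u,x\rangle\big)=0. \tag{1.2}$$

Problem $(P)$ is to

$$\text{minimize}\quad J[x]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(x(t),\dot x(t)\big)\,dt$$

over the Lipschitz triples $(x,u,b)$ satisfying (1.1) and $\|\dot x\|_\infty\le1$. A feasible triple $(\bar x,\bar u,\bar b)$ of finite cost is a *weak local minimizer* if it minimizes $J$ among the feasible triples sufficiently close to it in the norm $\|f\|_{1,\infty}:=\|f\|_\infty+\|\dot f\|_\infty$. Every optimal solution is such a minimizer.

The costs are assumed to be Lipschitz near the reference trajectory, as in [5, Section 7]. Writing $\bar\zeta(t):=(\bar x(t),\dot{\bar x}(t))$, we state this as follows.

**(H)** There are $K,r>0$ such that $\varphi$ is $K$-Lipschitz on the closed ball $B(\bar x(T),2r)$ and $\ell$ is $K$-Lipschitz on $B(\bar\zeta(t),2r)$ for a.e. $t$.

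Theorem 5.1 establishes all the conclusions of [5, Theorem 7.3] for every weak local minimizer of $(P)$ under (H). The relaxation stability assumed in [5] is not required.

One point in the formulation needs care. In [5] the speed bound is derived from uniform bounds

$$\|\dot u\|_\infty\le L_u,\qquad\|\dot b\|_\infty\le L_b. \tag{1.3}$$

The discrete problems used there keep the speed bound but omit (1.3), and limits of their solutions are admitted as competitors in the proof of [5, Theorem 6.3]. That argument therefore does not treat (1.3) as a constraint, and we have formulated $(P)$ accordingly. If (1.3) is imposed, our theorem still applies when the optimal controls satisfy it strictly (Corollary 5.2). If one reads [5, Theorem 7.3] as also covering attained bounds, then it is false, even under relaxation stability (Example 5.3). The authors of [5] later remarked that the uniform Lipschitz requirement had left their results incomplete [6, Remark 2.4].

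The proof in [5] uses the method of discrete approximations [11]. It calculates the whole coderivative of $F_1$, approximates feasible triples by discrete ones, proves strong convergence of discrete minimizers through relaxation, and applies a nonsmooth multiplier rule. The later papers [2, 6, 8] treat more general controlled sets by the same method, and [2] allows constraints on the control velocities. Penalizations of the dynamics are used in [1, 7], where the sweeping set is not controlled.

We leave the dynamics exact. We tilt the normal $u$, adjust the speed, and then define $b$ so that the gap $b-\langle u,x\rangle$ is unchanged. This gives a family of feasible triples indexed by a compact convex set. The optimality conditions follow by minimizing a smoothed cost over that set and differentiating along a segment.

Several ingredients are borrowed. Adjusting $b$ to preserve contact occurs in the proof of [5, Theorem 6.1], and adjusting it to preserve the gap, with $u$ fixed, occurs in [8, Proposition 2.1]. Both papers use this to build discrete trajectories. Mollification of Lipschitz data is Warga's technique [15]. The treatment of the terminal cost is in the spirit of metric approximations [10] and Clarke's decoupling [4], and a penalty centered at the given minimizer is a standard device, used also in [5, 11]. The resulting conditions are a form of the Euler–Lagrange inclusion [3, 9]. Our contribution is the family of variations that makes these classical tools sufficient, together with Example 5.3.

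Section 2 fixes the definitions. Section 3 constructs the variations, and Section 4 smooths the cost. Section 5 proves the optimality conditions and examines the bounds (1.3).

# 2 Tools of Generalized Differentiation

We use the constructions of [12, 14]. A vector $\eta$ is a *regular normal* to $\Omega\subset\mathbb R^m$ at $\omega\in\Omega$ if $\langle\eta,\omega'-\omega\rangle\le o(\|\omega'-\omega\|)$ for $\omega'\in\Omega$. The *limiting normal cone* $N(\omega;\Omega)$ consists of all limits of regular normals at points of $\Omega$ tending to $\omega$. The *coderivative* of a set-valued mapping $G$ is

$$D^*G(\omega,z)(q):=\big\{\eta\ \big|\ (\eta,-q)\in N\big((\omega,z);\operatorname{gph}G\big)\big\}.$$

Let $f$ be Lipschitz near $\zeta\in\mathbb R^m$. A vector $\eta$ is a *regular subgradient* of $f$ at $\zeta$ if $f(\zeta')\ge f(\zeta)+\langle\eta,\zeta'-\zeta\rangle+o(\|\zeta'-\zeta\|)$. The *limiting subdifferential* $\partial f(\zeta)$ consists of all limits of regular subgradients at points tending to $\zeta$. Its convex hull is Clarke's generalized gradient [12, Theorem 3.57]:

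$$\operatorname{co}\partial f(\zeta)=\big\{\eta\ \big|\ \langle\eta,d\rangle\le f^\circ(\zeta;d)\text{ for all }d\big\},\qquad f^\circ(\zeta;d):=\limsup_{\zeta'\to\zeta,\ \lambda\downarrow0}\frac{f(\zeta'+\lambda d)-f(\zeta')}{\lambda}. \tag{2.1}$$

Since $f^\circ(\zeta;\cdot)$ is Lipschitz, it suffices to test $d\in\mathbb Q^m$. Formula (2.1) is the only result of nonsmooth analysis quoted in the proof of Theorem 5.1.

All we need to know about the coderivative of $F_1$ is the following.

**Proposition 2.1 (vectors in the coderivative kernel).** *Let $z\in F_1(x,u,b)$ and $q\in\mathbb R^n$. If $\langle q,z\rangle=\|q\|$ or $z=0$, then $(0,0,0)\in D^*F_1(x,u,b,z)(-q)$.*

**Proof.** We must show that $(0,0,0,q)$ is a limiting normal to $\operatorname{gph}F_1$ at $(x,u,b,z)$. If $\langle q,z\rangle=\|q\|$, then $\langle q,z'-z\rangle\le0$ for all $z'\in\mathbb B$, so it is even a regular normal. Suppose that $z=0$. For each $\varepsilon>0$ we have $F_1\equiv\{0\}$ near $(x,u,b+\varepsilon)$. Hence $(0,0,0,q)$ is a regular normal at $(x,u,b+\varepsilon,0)$, and we let $\varepsilon\downarrow0$. △

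# 3 Feasible Variations of the Sweeping Process

Fix a weak local minimizer $(\bar x,\bar u,\bar b)$ of $(P)$ satisfying (H). Denote its *speed* by $a:=\|\dot{\bar x}\|$ and its *gap* by $s:=\bar b-\langle\bar u,\bar x\rangle$. The function $s$ is Lipschitz, and (1.2) gives

$$\dot{\bar x}=-a\bar u,\qquad 0\le a\le1,\qquad s\ge0,\qquad as=0\quad\text{a.e.} \tag{3.1}$$

For $0<\delta\le1/2$ consider the parameter set

$$Q:=\big\{(y,\theta)\in W^{1,\infty}([0,T];\mathbb R^n)\times[0,\delta]\ \big|\ \|y\|_\infty\le1,\ \|y-\bar u\|_{1,\infty}\le\delta\big\}.$$

It is convex, and it is compact in $C([0,T];\mathbb R^n)\times\mathbb R$ by the Arzelà–Ascoli theorem. To each $(y,\theta)\in Q$ we assign the triple defined by $x(0)=x_0$ and

$$\dot x:=-a\big(1+\theta(1-a)\big)y,\qquad u:=\frac{y}{\|y\|},\qquad b:=\langle u,x\rangle+s. \tag{3.2}$$

The function $y$ turns and shortens the velocity, while $\theta$ lengthens it where $0<a<1$. The pair $(\bar u,0)$ gives back $(\bar x,\bar u,\bar b)$.

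**Proposition 3.1 (feasibility of the variations).** *Every triple (3.2) is feasible for $(P)$. Its $\|\cdot\|_{1,\infty}$-distance from $(\bar x,\bar u,\bar b)$ is $O(\delta)$, uniformly over $Q$.*

**Proof.** Since $1/2\le\|y(t)\|\le1$, the triple is Lipschitz and $\|u(t)\|=1$. We have $\dot x=-\alpha u$, where

$$0\le\alpha:=a\big(1+\theta(1-a)\big)\|y\|\le a(2-a)\le1.$$

Also $b-\langle u,x\rangle=s\ge0$, and $\alpha s=0$ by (3.1). Thus (1.2) holds a.e.

Next, $\|\dot x-\dot{\bar x}\|_\infty\le2\delta$. The map $\nu(y):=y/\|y\|$ has bounded first and second derivatives on $\{\|y\|\ge1/2\}$, and this set contains the segment from $\bar u(t)$ to $y(t)$. The chain rule therefore gives $\|u-\bar u\|_{1,\infty}=\|\nu(y)-\nu(\bar u)\|_{1,\infty}=O(\delta)$. The estimate for $b$ follows from $b-\bar b=\langle u-\bar u,x\rangle+\langle\bar u,x-\bar x\rangle$. △

From now on $\delta$ is fixed so small that all the triples (3.2) satisfy

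$$J[x]\ge J[\bar x]\quad\text{and}\quad\|x-\bar x\|_{1,\infty}\le r. \tag{3.3}$$

# 4 Smooth Approximations of the Cost

For smooth costs we could now differentiate $J$ at $(\bar u,0)$. To handle Lipschitz costs, we mollify $\ell$ and give $\varphi$ a variable of its own.

Take a smooth probability density $\rho$ supported in the unit ball of $\mathbb R^{2n}$. For integers $k>1/r$ put

$$\ell_k(\zeta):=\int_{\mathbb B}\ell(\zeta+\omega/k)\rho(\omega)\,d\omega.$$

For a.e. $t$ this function is smooth near $B(\bar\zeta(t),r)$, and on that ball $|\ell_k-\ell|\le K/k$ and $\|\nabla\ell_k\|\le K$. Each difference quotient of $\ell_k$ at $\zeta$ is an average of difference quotients of $\ell$ at points within $1/k$ of $\zeta$. Consequently,

$$\limsup_{k\to\infty}\langle\nabla\ell_k(\zeta_k),d\rangle\le\ell^\circ(\bar\zeta(t);d)\quad\text{whenever }\zeta_k\to\bar\zeta(t)\text{ and }d\in\mathbb R^{2n}. \tag{4.1}$$

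With $x$ given by (3.2), define

$$J_k(y,\theta,e):=\varphi(e)+k\|x(T)-e\|^2+\int_0^T\ell_k(x,\dot x)\,dt+\|y-\bar u\|_{L^2}^2+\theta^2.$$

This function is continuous on the compact set $Q\times B(\bar x(T),2r)$. Choose a minimizer $(y_k,\theta_k,e_k)$, and let $x_k$ be the corresponding trajectory.

**Proposition 4.1 (convergence of minimizers).** *We have $\|x_k(T)-e_k\|\le K/k$. Moreover, $\theta_k\to0$, $y_k\to\bar u$ uniformly, and $\|x_k-\bar x\|_{1,\infty}\to0$.*

**Proof.** Comparison with $(y_k,\theta_k,x_k(T))$ gives

$$k\|x_k(T)-e_k\|^2\le\varphi(x_k(T))-\varphi(e_k)\le K\|x_k(T)-e_k\|,$$

which proves the first assertion. Using it and comparing with $(\bar u,0,\bar x(T))$, we get

$$J[x_k]-\frac{K^2+KT}{k}+\|y_k-\bar u\|_{L^2}^2+\theta_k^2\le J_k(y_k,\theta_k,e_k)\le J[\bar x]+\frac{KT}{k}.$$

Since $J[x_k]\ge J[\bar x]$ by (3.3), it follows that $\theta_k\to0$ and $y_k\to\bar u$ in $L^2$. The latter convergence is uniform because $Q$ is compact. The last assertion now follows from (3.2). △

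# 5 Necessary Optimality Conditions

Conditions (5.1)–(5.3) below are conditions (7.8)–(7.10) of [5].

**Theorem 5.1 (optimality conditions for weak local minimizers).** *Let $(\bar x,\bar u,\bar b)$ be a weak local minimizer of $(P)$, and let* (H) *hold. Then there exist a Lipschitz arc $p\colon[0,T]\to\mathbb R^n$ and a pair $(w,v)\in L^\infty([0,T];\mathbb R^{2n})$ satisfying*

$$(0,0,0)\in D^*F_1\big(\bar x(t),\bar u(t),\bar b(t),\dot{\bar x}(t)\big)\big(v(t)-p(t)\big)\quad\text{a.e.}, \tag{5.1}$$

$$p(t)=p(T)+\int_T^tw(\sigma)\,d\sigma,\qquad -p(T)\in\partial\varphi\big(\bar x(T)\big), \tag{5.2}$$

$$\big(w(t),v(t)\big)\in\operatorname{co}\partial\ell\big(\bar x(t),\dot{\bar x}(t)\big)\quad\text{a.e.} \tag{5.3}$$

**Proof.** *Step 1: the dual elements.* Put

$$\xi_k:=2k\big(x_k(T)-e_k\big),\qquad(w_k,v_k):=\nabla\ell_k(x_k,\dot x_k).$$

Then $\|\xi_k\|\le2K$ and $\|(w_k,v_k)\|_\infty\le K$. Along a subsequence, $\xi_k\to\xi$ and $(w_k,v_k)\to(w,v)$ weak\* in $L^\infty$. Define

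$$p(t):=-\xi+\int_T^tw(\sigma)\,d\sigma.$$

Minimality of $J_k$ in the variable $e$ says that

$$\varphi(e)\ge\varphi(e_k)+\langle\xi_k,e-e_k\rangle-k\|e-e_k\|^2\quad\text{for all }e\in B(\bar x(T),2r).$$

Since $e_k\to\bar x(T)$, the vector $\xi_k$ is a regular subgradient of $\varphi$ at $e_k$ for large $k$. Hence $\xi\in\partial\varphi(\bar x(T))$, and (5.2) holds.

For $d\in\mathbb Q^{2n}$ and measurable $A\subset[0,T]$, Fatou's lemma gives

$$\int_A\langle(w,v),d\rangle\,dt\le\int_A\limsup_{k\to\infty}\langle(w_k,v_k),d\rangle\,dt.$$

As $A$ is arbitrary, the same inequality holds a.e. between the integrands. By (4.1) and Proposition 4.1 we obtain $\langle(w(t),v(t)),d\rangle\le\ell^\circ(\bar\zeta(t);d)$ a.e. There are countably many $d$, so (2.1) yields (5.3).

*Step 2: differentiation along a segment.* Let $g\colon[0,T]\to\mathbb B$ be Lipschitz. Fix $\tau>0$ so small that

$$(y,\theta):=\big((1-\tau)\bar u-\tau g,\ \tau\big)\in Q.$$

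Along the segment $(y_k,\theta_k)+\lambda(y-y_k,\theta-\theta_k)$, $0\le\lambda\le1$, which lies in $Q$, the trajectory (3.2) is a quadratic polynomial in $\lambda$ with coefficients in $W^{1,\infty}$. Its derivative $h_k$ at $\lambda=0$ is given by $h_k(0)=0$ and

$$\dot h_k=-a\big[(1+\theta_k(1-a))(y-y_k)+(\theta-\theta_k)(1-a)y_k\big].$$

Keep $e=e_k$ fixed. The right derivative of $J_k$ at $\lambda=0$ is nonnegative, that is,

$$\langle\xi_k,h_k(T)\rangle+\int_0^T\big(\langle w_k,h_k\rangle+\langle v_k,\dot h_k\rangle\big)dt+2\int_0^T\langle y_k-\bar u,y-y_k\rangle\,dt+2\theta_k(\theta-\theta_k)\ge0.$$

By Proposition 4.1 the last two terms tend to zero and $\|h_k-h\|_{1,\infty}\to0$, where $h(0)=0$ and

$$\dot h=-a\big[y-\bar u+\theta(1-a)\bar u\big]=\tau a(g+a\bar u)=\tau a(g-\dot{\bar x}).$$

Passing to the limit and integrating by parts, we find

$$0\le\langle\xi,h(T)\rangle+\int_0^T\big(\langle w,h\rangle+\langle v,\dot h\rangle\big)dt=\tau\int_0^Ta\,\langle p-v,\dot{\bar x}-g\rangle\,dt. \tag{5.4}$$

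*Step 3: the pointwise condition.* The functions $p$ and $v$ do not depend on $g$. By mollification, every measurable $g\colon[0,T]\to\mathbb B$ is an a.e. limit of Lipschitz functions with values in $\mathbb B$. The last integral in (5.4) is therefore nonnegative for all such measurable $g$. Take $g:=(p-v)/\|p-v\|$ where $p\ne v$, and $g:=0$ elsewhere. Then

$$\int_0^Ta\big(\langle p-v,\dot{\bar x}\rangle-\|p-v\|\big)\,dt\ge0.$$

The integrand is nonpositive because $\|\dot{\bar x}\|\le1$, so it vanishes a.e. Thus for a.e. $t$,

$$\dot{\bar x}(t)=0\quad\text{or}\quad\langle p(t)-v(t),\dot{\bar x}(t)\rangle=\|p(t)-v(t)\|. \tag{5.5}$$

Proposition 2.1 with $q=p(t)-v(t)$ now gives (5.1). △

Condition (5.5) says that $v=p$ where $0<\|\dot{\bar x}\|<1$, and that $v-p$ is a nonnegative multiple of $\bar u$ where $\|\dot{\bar x}\|=1$. For smooth $\ell$ these are the explicit conditions of [5, Corollary 7.5].

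We turn to the bounds (1.3). For $L_u,L_b\in(0,\infty]$, let $(P_L)$ denote problem $(P)$ with (1.3) added to its constraints.

**Corollary 5.2 (unattained bounds on the controls).** *Let $(\bar x,\bar u,\bar b)$ be optimal for $(P_L)$, let* (H) *hold, and suppose that $\|\dot{\bar u}\|_\infty<L_u$ and $\|\dot{\bar b}\|_\infty<L_b$. Then the conclusions of Theorem 5.1 hold.*

**Proof.** All triples sufficiently close to $(\bar x,\bar u,\bar b)$ in $\|\cdot\|_{1,\infty}$ satisfy (1.3). Hence this triple is a weak local minimizer of $(P)$. △

The strictness assumption cannot be omitted, whichever speed bound is used for the normalization.

**Example 5.3 (failure at an attained bound).** Let $n=2$, $x_0=(1,0)$, and $0<L_b<L_u<\infty$. Consider any solution of (1.1) and (1.3). At a.e. time with $\dot x\ne0$, the nonnegative function $b-\langle u,x\rangle$ vanishes, and so does its derivative. Since $\dot x=-\|\dot x\|u$ and $\dot u\perp u$, at such times

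$$\|\dot x\|=\langle\dot u,x\rangle-\dot b\le L_b+L_u|\det(x,u)|. \tag{5.6}$$

By Gronwall's lemma the speeds of all these solutions have a common bound. Take any such bound and rescale time to make it equal to one. This preserves the ratio $c:=L_u/L_b$. The solution $x=(\cos L_ut,\sin L_ut)$, $u=-\dot x/L_u$, $b=0$ has speed $L_u$, so after rescaling $L_b<L_u\le1$.

Now take

$$\varphi(x):=-x_1,\qquad\ell(x,z):=c\,|\det(x,z)|.$$

These costs are locally Lipschitz, and $\ell$ is convex in $z$. Convexification in the velocity thus changes nothing, so the problem is stable with respect to relaxation in the sense of [5].

Where $\|\dot x\|>L_b$ we have $L_u|\det(x,u)|\le\ell(x,\dot x)$. Hence (5.6) gives $\dot x_1\le\|\dot x\|\le L_b+\ell(x,\dot x)$ a.e., and $J[x]\ge-1-L_bT$. Equality holds for

$$\bar x(t)=(1+L_bt,0),\qquad\bar u(t)=(-1,0),\qquad\bar b(t)=-1-L_bt,$$

so this triple is optimal for $(P_L)$.

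Along this trajectory, $\operatorname{co}\partial\ell$ consists of multiples of the gradient of the determinant, which is $(0,-L_b,0,1+L_bt)$. Conditions (5.2) and (5.3) therefore force the first components of $w$, $v$, and $p$ to be $0$, $0$, and $1$. In particular, $p\ne v$ a.e.

On the other hand, $0<\|\dot{\bar x}\|<1$. Near $(\bar x(t),\bar u(t),\bar b(t),\dot{\bar x}(t))$, the graph of $F_1$ is thus the smooth manifold parametrized by

$$(x,u,\alpha)\mapsto\big(x,u,\langle u,x\rangle,-\alpha u\big),\qquad\alpha>0.$$

Its tangent space projects onto the last factor $\mathbb R^2$, so a normal of the form $(0,0,0,q)$ has $q=0$. Hence (5.1) forces $p=v$ a.e., and (5.1)–(5.3) cannot hold together.

## References

Statement numbers in [6] and [8] refer to the arXiv versions.

[1] Arroud, C. E., Colombo, G.: A maximum principle for the controlled sweeping process, arXiv:1610.09301.

[2] Cao, T. H., Colombo, G., Mordukhovich, B. S., Nguyen, D.: Optimization of fully controlled sweeping processes, arXiv:2012.11722.

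[3] Clarke, F. H.: The Euler–Lagrange differential inclusion, *J. Diff. Eq.* **19** (1975), 80–90.

[4] Clarke, F. H.: A decoupling principle in the calculus of variations, *J. Math. Anal. Appl.* **172** (1993), 92–105.

[5] Colombo, G., Henrion, R., Hoang, N. D., Mordukhovich, B. S.: Optimal control of the sweeping process, *Dyn. Contin. Discrete Impuls. Syst. Ser. B* **19** (2012), 117–159.

[6] Colombo, G., Henrion, R., Hoang, N. D., Mordukhovich, B. S.: Optimal control of the sweeping process over polyhedral controlled sets, *J. Diff. Eq.* **260** (2016), 3397–3447; arXiv:1506.04662.

[7] de Pinho, M. d. R., Ferreira, M. M. A., Smirnov, G. V.: Optimal control involving sweeping processes, *Set-Valued Var. Anal.* **27** (2019), 523–548.

[8] Hoang, N. D., Mordukhovich, B. S.: Extended Euler–Lagrange and Hamiltonian conditions in optimal control of sweeping processes with controlled moving sets, arXiv:1804.10635.

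[9] Ioffe, A. D., Rockafellar, R. T.: The Euler and Weierstrass conditions for nonsmooth variational problems, *Calc. Var. Partial Diff. Eq.* **4** (1996), 59–87.

[10] Mordukhovich, B. S.: Maximum principle in the problem of time optimal response with nonsmooth constraints, *J. Appl. Math. Mech.* **40** (1976), 960–969.

[11] Mordukhovich, B. S.: Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, *SIAM J. Control Optim.* **33** (1995), 882–915.

[12] Mordukhovich, B. S.: *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[13] Moreau, J.-J.: Evolution problem associated with a moving convex set in a Hilbert space, *J. Diff. Eq.* **26** (1977), 347–374.

[14] Rockafellar, R. T., Wets, R. J-B.: *Variational Analysis*, Springer, Berlin, 1998.

[15] Warga, J.: Necessary conditions without differentiability assumptions in optimal control, *J. Diff. Eq.* **18** (1975), 41–62.
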